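\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wass}{\mathsf W}
\newcommand{\law}{\mathcal L}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\two}[1]{\lVert #1\rVert_{\mathbb L_2}}
\newcommand{\es}{\varepsilon_{sc}}
\newcommand{\eL}{\varepsilon_{sc}^{(L)}}
\newcommand{\eM}{\varepsilon_{sc}^{(M)}}

\title{Wasserstein Convergence of a Second-Order Score-Based Sampler:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
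Score-based diffusion models can be sampled by linearizing the backward drift on each time step. The main theorem of Yu and Yu states that this Hessian-based sampler reaches Wasserstein-2 accuracy $\varepsilon$ in $\widetilde{\mathcal O}(1/\varepsilon)$ steps. We give a short proof. One identity for the drift removes all third derivatives and time derivatives from both the sampler and the backward process, and the two are then compared directly. We recover the stated constants up to an explicit factor that tends to one with the step size. Both regularity assumptions on the Hessian are dropped, together with the error term that is linear in the dimension. We also make explicit the boundedness and step-size conditions implicit in the original argument, and show that the bound fails if either is omitted.
\end{abstract}

\section{Introduction}

\textit{Diffusion models} produce samples by corrupting data with noise and then simulating the corruption backward in time. In the formulation of~\cite{Song}, the backward dynamics is a stochastic differential equation (SDE) whose drift contains the score of the noised data. A convergence guarantee has to account for the initialization of this SDE, its discretization, and the estimation of the score.

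For strongly log-concave data, Yu and Yu~\cite{YY} analyze several discretizations in Wasserstein-2 distance. Their main result, Theorem~6 of that paper, concerns a second-order sampler based on local linearization~\cite{SO}. It gives a discretization error proportional to the step size.\footnote{Numbering and comparisons of proofs refer to the arXiv version of February 2025. The abstract of the NeurIPS 2025 version reports the complexity $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$, which Corollary~\ref{cor} also gives.} The proof passes through three auxiliary processes and a four-term It\^o--Taylor remainder. To bound that remainder, it estimates the third derivatives of the log density, the time derivative of the score, and the increments of the Hessian in space and time.

None of these steps is needed. The backward drift $b$ satisfies
\begin{equation}\label{eq:pde}
\partial_t b+\tfrac12\Delta b+(\nabla b)\,b=\tfrac14x .
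\end{equation}
The left-hand side is the drift of $b$ along the backward process. It is also the combination of derivatives that remains when an Euler step is subtracted from the deterministic part of the sampler. Each update is therefore an Euler step, plus a drift correction of order $h^2$, plus a martingale increment of order $h^{3/2}$. The corrections involve no derivative of $b$ beyond the first. Martingale increments add in squares, so the total error has order $h$.

This paper makes two contributions.
\begin{itemize}\setlength\itemsep{0.02em}
\item In Section~\ref{sec:main}, we obtain the bound of Yu and Yu with a smaller discretization term and without their two regularity assumptions on the Hessian. The proof consists of one exact formula for the one-step error and a scalar recursion.
\item In Section~\ref{sec:examples}, we show that their inequality is false when read literally, and that none of the qualifications in our statement can simply be deleted.
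\end{itemize}

\noindent\textbf{More Related Work.}
Identity~\eqref{eq:pde} is a form of the Fokker--Planck equation. An equivalent formula appears in~\cite[Appendix~B]{YY}, where its terms are bounded one at a time. The resulting SDE for the score is central to the Kullback--Leibler analysis of~\cite{CDG}.

The arguments closest to ours are the order-one Wasserstein bounds for Euler and DDPM samplers of Arsenyan, Vardanyan and Dalalyan~\cite{AVD}, Beyler and Bach~\cite{BB}, Koike~\cite{Koike}, and Zhang, Pang and Wang~\cite{ZPW}. They separate the martingale part of the local error from its bias, and we treat the backward process in the same way. This principle comes from mean-square analysis~\cite{MT,LZT}. Scalar recursions like ours appear in~\cite{DK,AVD,Koike}. The initial coupling, and Hessian bounds like those in Lemma~\ref{lem}, are found in~\cite{GNZ}. A general theory of higher-order schemes, formulated through It\^o--Taylor coefficients, is developed in~\cite{PTW}.

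The Euler and DDPM bounds do not cover local linearization, whose update contains third derivatives and state-dependent matrix exponentials. What we add is the use of~\eqref{eq:pde} inside the sampler, in display~\eqref{eq:key}. This makes its analysis nearly as short as that of an Euler scheme.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:setting} defines the model and the sampler. Section~\ref{sec:main} states the theorem, Section~\ref{sec:examples} examines its hypotheses, and Section~\ref{sec:discussion} concludes. The proofs are in the Appendix. Apart from It\^o calculus, they rely only on time reversal and two classical covariance inequalities.

\medskip
\noindent\textbf{Notation.}
We write $\nrm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. In both cases $\two{X}=(\E\nrm{X}^2)^{1/2}$. The law of $X$ is $\law(X)$, and $\wass_2(P,Q)$ is the infimum of $\two{X-Y}$ over pairs with $X\sim P$ and $Y\sim Q$. The symbol $\preccurlyeq$ denotes the positive semidefinite order. For a vector field, $\nabla$ is the Jacobian and $\Delta$ is the componentwise Laplacian.

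\section{Background and Our Setting}\label{sec:setting}

\textbf{Framework.}\quad The forward process in $\R^d$ is
\[
\rmd X_\tau=-\tfrac12X_\tau\rmd\tau+\rmd B_\tau,\qquad X_0\sim p_0,
\]
and $p_\tau$ is the density of $X_\tau$. Fix a step size $h>0$ and a horizon $T=Nh$. The backward process solves
\begin{equation}\label{eq:back}
\rmd Z_t=b_t(Z_t)\rmd t+\rmd W_t,\qquad Z_0\sim p_T,\qquad b_t(x)=\tfrac12x+\nabla\log p_{T-t}(x),
\end{equation}
where $W$ is a Brownian motion independent of $Z_0$. Under Assumption~\ref{a1} below, the drift is uniformly Lipschitz. The time-reversal theorem~\cite{And,HP} then states that $(Z_t)_{0\leqslant t\leqslant T}$ has the law of $(X_{T-t})_{0\leqslant t\leqslant T}$.

\medskip
\noindent\textbf{Score Matching.}\quad At the current iterate $\vartheta_n$, local linearization requires $b_{nh}(\vartheta_n)$ and the coefficients
\[
J_n=\nabla b_{nh}(\vartheta_n),\qquad
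M_n=\big(\partial_tb_t+\tfrac12\Delta b_t\big)(\vartheta_n)\Big|_{t=nh}.
\]
Their estimates $\hat b_n$, $\hat J_n$ and $\hat M_n$ are measurable functions of $\vartheta_n$. In~\cite{YY}, the matrix $J_n$ is called $L_n$, and the estimates are written $\frac12\vartheta_n+s_*$, $s_*^{(L)}$ and $s_*^{(M)}$.

\medskip
\noindent\textbf{Discretization Scheme.}\quad The second-order sampler starts from $\vartheta_0\sim\mathcal N(0,(1-e^{-T})I_d)$ and sets
\begin{equation}\label{eq:scheme}
\vartheta_{n+1}=\vartheta_n+\Phi_1\hat b_n+\Phi_2\hat M_n+\int_0^he^{(h-u)\hat J_n}\rmd W_{nh+u},
\end{equation}
where
\[
\Phi_1=\int_0^he^{u\hat J_n}\rmd u,\qquad \Phi_2=\int_0^h(h-u)e^{u\hat J_n}\rmd u .
\]
For invertible $\hat J_n$, these are the matrices $\hat J_n^{-1}(e^{h\hat J_n}-I_d)$ and $\hat J_n^{-2}(e^{h\hat J_n}-h\hat J_n-I_d)$ of~\cite{YY}.

\section{Wasserstein Convergence Analysis of the Second-order Sampler}\label{sec:main}

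The first assumption concerns the data.

\begin{assumption}\label{a1}
The function $-\log p_0$ is $m_0$-strongly convex, with $m_0>1/2$, and has an $L_0$-Lipschitz gradient.
\end{assumption}

Throughout, we write
\[
m=\min(1,m_0),\quad L=1+L_0,\quad \mu=m-\tfrac12,\quad \Lambda=L-\tfrac12,\quad \kappa=e^{\Lambda h},\quad R=\two{X_0}.
\]
Here $m$ and $L$ are the constants $m_{\min}$ and $L_{\max}$ of~\cite{YY}. The bound there is divided by $\mu$, so it too requires $m_0>1/2$. The other two assumptions concern the estimates.

\begin{assumption}\label{a2}
For $0\leqslant n<N$,
\[
\two{\hat b_n-b_{nh}(\vartheta_n)}\leqslant\es,\qquad
\two{\hat J_n-J_n}\leqslant\eL,\qquad
\two{\hat M_n-M_n}\leqslant\eM .
\]
\end{assumption}

The middle condition uses the operator norm, so it also covers errors measured in the Frobenius norm.

\begin{assumption}\label{a3}
For $0\leqslant n<N$, we have $\nrm{\hat J_n-J_n}\leqslant\Lambda$ almost surely.
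\end{assumption}

This requires only a bounded error, since $L_0$ may be enlarged. It can also be enforced by symmetrizing $\hat J_n$ and clipping its eigenvalues to $[-\Lambda,0]$. That operation is a projection onto a convex set containing $J_n$ (Lemma~\ref{lem}), so it does not increase the Frobenius error at any point.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that $\eta:=L^{3/2}h/\mu<1$. Then
\[
\wass_2(\law(\vartheta_N),p_0)\leqslant\frac{1+\omega}{1-\eta}\,\mathscr B,
\]
where $\omega=\min\{2R/\sqrt d,\ (1+R)\sqrt\eta\}$ and
\[
\mathscr B=e^{-mT}\two{X_0}+\frac{e^{(L-1/2)h}}{m-1/2}
\Big(\sqrt d\,L^{3/2}h+\es+\frac23h^{1/2}\eL+\frac12h\eM\Big).
\]
\end{theorem}

The prefactor does not depend on $T$ or on the estimation errors, and it tends to $1$ as $h\to0$. It is bounded by an absolute constant when $\eta\leqslant1/2$ and $R=\mathcal O(\sqrt d)$. Every centered target has $R\leqslant\sqrt{2d}$. We record the iteration complexity before comparing with the original statement.

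\begin{corollary}\label{cor}
For $0<\varepsilon\leqslant1$, take $h=\mu\varepsilon/(2\sqrt dL^{3/2})$ and
\[
N=\Big\lceil\frac{4\sqrt d\,L^{3/2}}{\mu\varepsilon}\log\Big(1+\frac R\varepsilon\Big)\Big\rceil .
\]
If Assumptions~\ref{a1}--\ref{a3} hold with $\es+h^{1/2}\eL+h\eM\leqslant\mu\varepsilon$, then $\wass_2(\law(\vartheta_N),p_0)\leqslant7(1+\omega)\varepsilon$.
\end{corollary}

Theorem~6 of~\cite{YY} gives the larger bound
\begin{equation}\label{eq:orig}
\mathscr B'=\mathscr B+\frac{3\kappa}{2\mu}\,dL_Fh .
\end{equation}
Besides Assumptions~\ref{a1} and~\ref{a2}, it requires $\nabla^2\log p_\tau$ to be $L_F$-Lipschitz in space and to satisfy a Lipschitz-type condition in time (Assumptions~7 and~8 there). It is stated under that paper's convention of omitting constants and keeping only the terms that determine the rate. Theorem~\ref{thm} spells out three points left implicit there.
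\begin{itemize}\setlength\itemsep{0.02em}
\item \textbf{The prefactor.} The original proof discards terms that depend on $R$. We keep them in $\omega$.
\item \textbf{The step size.} The original proof bounds the one-step amplification by $e^{-\mu h}+\kappa L(1+L)h^2$ and treats it as a contraction. This requires $h<\mu/(L+L^2)$, which is more restrictive than $\eta<1$. Moreover, $\eta\geqslant1$ forces $\mathscr B\geqslant\sqrt d$.
\item \textbf{The Hessian error.} The original proof takes the factor $\eL$ out of the $\mathbb L_2$ norm of a product. This is justified if $\nrm{\hat J_n-J_n}\leqslant\eL$ almost surely. Assumption~\ref{a3} is weaker than that whenever $\eL\leqslant1$.
\end{itemize}

\section{Gaussian Examples}\label{sec:examples}

Each of these three points already matters for one-dimensional Gaussian targets of unit variance. For them $\nabla^2\log p_\tau\equiv-1$, so both regularity assumptions of~\cite{YY} hold with any positive constants.

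\begin{proposition}\label{prop:ex}
Let $d=1$, $p_0=\mathcal N(a,1)$ and $m_0=L_0=L_F=1$, and let $\hat b_n$ and $\hat M_n$ be exact. In each of the following situations Assumption~\ref{a2} holds, yet $\wass_2(\law(\vartheta_N),p_0)/\mathscr B'$ is unbounded.
\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=2em]
\item The step $h>0$ is fixed, $\hat J_n=J_n$, and $a$ and $N$ vary.
\item We have $a=0$, $h=6$, $\hat J_n=0$ and $\eL=1/2$, and $N$ varies.
\item We have $a=0$, the values $h$, $N$ and $\eL>0$ are fixed, and $\hat J_n$ ranges over the estimates allowed by Assumption~\ref{a2}.
\end{enumerate}
\end{proposition}

Thus the constant must depend on $R$, the step size must be restricted, and mean-square accuracy of the Hessian estimate is not enough by itself.

\section{Discussion}\label{sec:discussion}

The proof never compares the Hessian at two different points, which is why no continuity assumption on it is needed. It also makes little use of the accuracy of $\hat J_n$: with $\omega=2R/\sqrt d$, it gives Theorem~\ref{thm} with the term in $\eL$ deleted from $\mathscr B$. The rate $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ therefore comes from the martingale structure of the score, in agreement with the Euler bounds of~\cite{AVD,BB,Koike,ZPW}. We have not addressed whether an accurate Hessian gives a higher order under Assumption~\ref{a1} alone.

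\begin{thebibliography}{CDG23}\small
\bibitem[And82]{And} B.~D.~O. Anderson, \emph{Reverse-time diffusion equation models}, Stochastic Process. Appl. 12 (1982).
\bibitem[AVD25]{AVD} V.~Arsenyan, E.~Vardanyan and A.~Dalalyan, \emph{Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds}, arXiv:2506.09681.
\bibitem[BB25]{BB} E.~Beyler and F.~Bach, \emph{Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance}, arXiv:2508.03210.
\bibitem[BL76]{BL} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976).
\bibitem[CDG23]{CDG} G.~Conforti, A.~Durmus and M.~Gentiloni Silveri, \emph{KL convergence guarantees for score diffusion models under minimal data assumptions}, arXiv:2308.12240.
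\bibitem[CP23]{CP} S.~Chewi and A.-A. Pooladian, \emph{An entropic generalization of Caffarelli's contraction theorem via covariance inequalities}, C. R. Math. 361 (2023).
\bibitem[DK19]{DK} A.~Dalalyan and A.~Karagulyan, \emph{User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient}, Stochastic Process. Appl. 129 (2019).
\bibitem[GNZ23]{GNZ} X.~Gao, H.~M. Nguyen and L.~Zhu, \emph{Wasserstein convergence guarantees for a general class of score-based generative models}, arXiv:2311.11003.
\bibitem[HP86]{HP} U.~G. Haussmann and E.~Pardoux, \emph{Time reversal of diffusions}, Ann. Probab. 14 (1986).
\bibitem[Koi26]{Koike} Y.~Koike, \emph{Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process}, arXiv:2605.18069.
\bibitem[LZT21]{LZT} R.~Li, H.~Zha and M.~Tao, \emph{Sqrt(d) dimension dependence of Langevin Monte Carlo}, arXiv:2109.03839.
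\bibitem[MT04]{MT} G.~N. Milstein and M.~V. Tretyakov, \emph{Stochastic Numerics for Mathematical Physics}, Springer, 2004.
\bibitem[PTW26]{PTW} E.~Pfarr, R.~Timofte and F.~Werner, \emph{Stochastic sampling for generative diffusion models: from Euler--Maruyama to higher-order schemes}, arXiv:2601.18425.
\bibitem[SO98]{SO} I.~Shoji and T.~Ozaki, \emph{Estimation for nonlinear stochastic differential equations by a local linearization method}, Stochastic Anal. Appl. 16 (1998).
\bibitem[S+21]{Song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole, \emph{Score-based generative modeling through stochastic differential equations}, ICLR 2021.
\bibitem[YY25]{YY} Y.~Yu and L.~Yu, \emph{Advancing Wasserstein convergence analysis of score-based models: insights from discretization and second-order acceleration}, arXiv:2502.04849; revised version in NeurIPS 2025.
\bibitem[ZPW26]{ZPW} X.~Zhang, C.~Pang and X.~Wang, \emph{Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity}, arXiv:2610.40308.
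\end{thebibliography}

\appendix

\section{Proof of Section~\ref{sec:main}}

Take $X_0$, $\vartheta_0$ and $W$ independent, and set $Z_0=e^{-T/2}X_0+\vartheta_0$, which has law $p_T$. Drive both~\eqref{eq:back} and~\eqref{eq:scheme} by $W$. Let $\mathcal F_t$ be generated by $X_0$, $\vartheta_0$ and $(W_s)_{s\leqslant t}$. The error $\delta_n=\vartheta_n-Z_{nh}$ satisfies
\[
\two{\delta_0}=e^{-T/2}R,\qquad \wass_2(\law(\vartheta_N),p_0)\leqslant\two{\delta_N}.
\]
We need three standard properties of the drift, proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem}
Under Assumption~\ref{a1}, the following hold for $0\leqslant t<T$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]\setlength\itemsep{0.02em}
\item $-\Lambda I_d\preccurlyeq\nabla b_t\preccurlyeq-\mu I_d$.
\item The drift satisfies~\eqref{eq:pde}.
\item $\nrm{\E b_t(Z_t)}\leqslant R/2$ and $\two{b_t(Z_t)-\E b_t(Z_t)}\leqslant\sqrt{d\Lambda}$.
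\end{enumerate}
\end{lemma}

To track constants, note that $\mu\leqslant\frac12$, $L=\Lambda+\frac12\geqslant\frac32$ and $\eta<1$ give
\[
\Lambda^{3/2}+\tfrac12\leqslant L^{3/2},\qquad 27\Lambda^2\leqslant8L^3,\qquad Lh\leqslant\tfrac12,\qquad \mu h\leqslant\tfrac16,\qquad \kappa\leqslant\tfrac32 .
\]
The second inequality is AM--GM for $\frac\Lambda2,\frac\Lambda2,\frac12$. It gives $\Lambda h\leqslant\frac13$, and hence the last one.

\subsection{Proof of Theorem~\ref{thm}}

We start with the one-step error. Put $\rho=1-(1-\eta)\mu h$ and $c=\kappa\sqrt d\,L^{3/2}h$.

\begin{proposition}\label{prop:step}
Under the hypotheses of Theorem~\ref{thm}, we have $\delta_{n+1}=G\delta_n+\xi+r$, where
\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=2em]\setlength\itemsep{0.02em}
\item $G$ is an $\mathcal F_{nh}$-measurable matrix with $\nrm G\leqslant\rho$;
\item $\E[\xi\mid\mathcal F_{nh}]=0$ and $\two{\xi}^2\leqslant\frac89c^2h$;
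\item $\two r\leqslant\beta:=\frac12ch+\kappa h\big(\es+\frac h2\eM+\frac h4(\eL+Lh)R\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t=nh$, $b=b_t$, $D=\hat J_n-J_n$ and $H_u=\nabla b_{t+u}(Z_{t+u})$. By It\^o's formula and~\eqref{eq:pde},
\[
\rmd\big(b_{t+u}(Z_{t+u})\big)=\tfrac14Z_{t+u}\rmd u+H_u\rmd W_{t+u},\qquad 0\leqslant u<h .
\]
The matrix $H_u$ is bounded, so we may integrate twice and exchange the order of integration:
\begin{equation}\label{eq:true}
Z_{t+h}=Z_t+hb(Z_t)+\frac14\int_0^h(h-u)Z_{t+u}\rmd u+\int_0^h\big(I_d+(h-u)H_u\big)\rmd W_{t+u}.
\end{equation}
For the sampler, \eqref{eq:pde} says that $M_n=\frac14\vartheta_n-J_nb(\vartheta_n)$. Integration by parts gives $\Phi_1=hI_d+\Phi_2\hat J_n$. Therefore
\begin{equation}\label{eq:key}
\Phi_1b(\vartheta_n)+\Phi_2M_n=hb(\vartheta_n)+\Phi_2\big(\tfrac14\vartheta_n+Db(\vartheta_n)\big).
\end{equation}
By Lemma~\ref{lem}(a), $b(\vartheta_n)=b(Z_t)-A\delta_n$, where $A=-\int_0^1\nabla b(Z_t+s\delta_n)\rmd s$ is symmetric and $\mu I_d\preccurlyeq A\preccurlyeq\Lambda I_d$. Inserting~\eqref{eq:key} into~\eqref{eq:scheme} and subtracting~\eqref{eq:true} gives the decomposition, with
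\begin{align*}
G&=I_d-hA+\Phi_2\big(\tfrac14I_d-DA\big),\\
\xi&=\int_0^h\big(e^{(h-u)\hat J_n}-I_d-(h-u)H_u\big)\rmd W_{t+u},\\
r&=\Phi_1\big(\hat b_n-b(\vartheta_n)\big)+\Phi_2(\hat M_n-M_n)+\Phi_2Db(Z_t)
+\frac14\int_0^h(h-u)\big(e^{u\hat J_n}Z_t-Z_{t+u}\big)\rmd u .
\end{align*}
Lemma~\ref{lem}(a) and Assumption~\ref{a3} give $\nrm{\hat J_n}\leqslant2\Lambda$ and $\langle v,\hat J_nv\rangle\leqslant\Lambda\nrm v^2$ for all $v$. Hence, for $0\leqslant u\leqslant h$,
\begin{equation}\label{eq:exp}
\nrm{e^{u\hat J_n}}\leqslant\kappa,\qquad \nrm{e^{u\hat J_n}-I_d}\leqslant2\kappa\Lambda u,\qquad
\nrm{\Phi_1}\leqslant\kappa h,\qquad \nrm{\Phi_2}\leqslant\tfrac12\kappa h^2 .
\end{equation}

\noindent\textbf{Proof of Claim (1).}
Let $v$ be a unit vector and $q=\langle v,Av\rangle\geqslant\mu$. Then $\nrm{Av}^2\leqslant\Lambda q$, so $\nrm{v-hAv}^2\leqslant1-2hq+h^2\Lambda q$. Using $\sqrt{1+y}\leqslant1+y/2$, we get
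\[
\nrm{Gv}\leqslant1-hq+\tfrac12h^2\big[\Lambda q+\kappa\big(\tfrac14+\Lambda^{3/2}\sqrt q\big)\big].
\]
Each of $2q$, $1$ and $\sqrt q$ is at most $q/\mu$. The bracket is thus at most $(\frac12\Lambda+\kappa L^{3/2})q/\mu\leqslant2L^{3/2}q/\mu$. It follows that $\nrm{Gv}\leqslant1-(1-\eta)hq\leqslant\rho$.

\smallskip
\noindent\textbf{Proof of Claim (2).}
The integrand is adapted and has operator norm at most $3\kappa\Lambda(h-u)$. So $\xi$ is conditionally centered, and It\^o's isometry gives $\two\xi^2\leqslant3\kappa^2\Lambda^2dh^3\leqslant\frac89c^2h$.

\smallskip
\noindent\textbf{Proof of Claim (3).}
By~\eqref{eq:exp}, the first two terms of $r$ contribute at most $\kappa h(\es+\frac h2\eM)$. In the third, split $b(Z_t)$ into its mean and its centered part. Applying Assumption~\ref{a2} to the former and Assumption~\ref{a3} to the latter, we obtain from Lemma~\ref{lem}(c)
\[
\two{\Phi_2Db(Z_t)}\leqslant\tfrac12\kappa h^2\big(\tfrac12\eL R+\Lambda^{3/2}\sqrt d\big).
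\]
For the fourth, time reversal gives $\two{Z_s}\leqslant R+\sqrt d$ for all $s$. It also shows that $Z_t-e^{-u/2}Z_{t+u}$ has law $\mathcal N(0,(1-e^{-u})I_d)$. Thus
\[
\two{e^{u\hat J_n}Z_t-Z_{t+u}}\leqslant\big(2\kappa\Lambda+\tfrac12\big)h(R+\sqrt d)+\sqrt{dh}\leqslant2\kappa(LhR+\sqrt d),
\]
and the fourth term contributes at most $\frac14\kappa h^2(LhR+\sqrt d)$. Adding these bounds and using $\Lambda^{3/2}+\frac12\leqslant L^{3/2}$ proves the claim.
\end{proof}

We now sum over the steps. Set $w=c/(2\mu(1-\eta))$. Since $\rho\geqslant\frac56$ and $\mu\leqslant\frac12$, we have $(1-\rho^2)w^2\geqslant\frac{11}{12}c^2h\geqslant\two\xi^2$. The vectors $G\delta_n$ and $\xi$ are orthogonal in $\mathbb L_2$. If $\two{\delta_n}\leqslant w+y$ with $y\geqslant0$, then
\[
\two{\delta_{n+1}}\leqslant\sqrt{\rho^2(w+y)^2+(1-\rho^2)w^2}+\beta\leqslant w+\rho y+\beta .
\]
By induction, $\two{\delta_N}\leqslant w+\rho^Ne^{-T/2}R+\beta/(1-\rho)$. Convexity of the exponential gives
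\[
\rho^Ne^{-T/2}\leqslant e^{-(1-\eta)mT-\eta T/2}\leqslant e^{-mT}+\eta e^{-T/2}.
\]
Substituting the values of $w$ and $\beta$, we arrive at
\[
\two{\delta_N}\leqslant\frac{\mathscr B+\mathscr R}{1-\eta},\qquad
\mathscr R=\eta e^{-T/2}R+\frac{\kappa h}{4\mu}\big(\eL+Lh\big)R .
\]

It remains to check that $\mathscr R\leqslant\omega\mathscr B$. Note that $\mathscr B\geqslant e^{-T}R+\kappa\eta\sqrt d$. By Assumption~\ref{a3} we may suppose $\eL\leqslant\Lambda$. Then $\eL+Lh\leqslant L$, so $\mathscr R\leqslant2\kappa\eta R\leqslant2R\mathscr B/\sqrt d$.

For the other bound, AM--GM shows that the first term of $\mathscr R$ is at most $\frac12\sqrt{\eta R}\,(e^{-T}R+\eta)\leqslant\frac12\sqrt{\eta R}\,\mathscr B$. The second is at most $\frac12\sqrt h\,R\mathscr B$, by comparison with the terms $\frac23h^{1/2}\eL$ and $\sqrt dL^{3/2}h$ in $\mathscr B$. Since $h\leqslant\eta$, we get $\mathscr R\leqslant(1+R)\sqrt\eta\,\mathscr B$. \qed

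\subsection{Proof of Corollary~\ref{cor}}

The stated choices give $\eta=\varepsilon/(2\sqrt d)\leqslant\frac12$ and $e^{-mT}R\leqslant e^{-T/2}R\leqslant\varepsilon$. Hence $\mathscr B\leqslant\varepsilon+\frac32(\frac\varepsilon2+\varepsilon)\leqslant\frac72\varepsilon$, and Theorem~\ref{thm} applies. \qed

\section{Proof of Auxiliary Lemma}\label{app:lem}

We prove Lemma~\ref{lem} using the Brascamp--Lieb and Cram\'er--Rao inequalities~\cite{BL,CP} in the following form. If $V$ is $k_1$-strongly convex and $\nabla V$ is $k_2$-Lipschitz, then the covariance matrix $\Sigma$ of the density proportional to $e^{-V}$ satisfies
\begin{equation}\label{eq:cov}
k_2^{-1}I_d\preccurlyeq\Sigma\preccurlyeq k_1^{-1}I_d .
\end{equation}
Let $\tau=T-t>0$. The density $p_\tau(x)$ is a Gaussian convolution, so it is positive and smooth in $(\tau,x)$.

\smallskip
\noindent\textbf{Proof of (a).}
Put $\alpha=e^{-\tau}$. Differentiating the convolution twice gives
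\[
-\nabla^2\log p_\tau(x)=\frac{I_d}{1-\alpha}-\frac{\alpha}{(1-\alpha)^2}\operatorname{Cov}(X_0\mid X_\tau=x).
\]
The conditional law satisfies~\eqref{eq:cov} with $k_1=m_0+\frac\alpha{1-\alpha}$ and $k_2=L_0+\frac\alpha{1-\alpha}$. Therefore
\[
mI_d\preccurlyeq\frac{m_0}{\alpha+(1-\alpha)m_0}I_d\preccurlyeq-\nabla^2\log p_\tau\preccurlyeq\frac{L_0}{\alpha+(1-\alpha)L_0}I_d\preccurlyeq LI_d .
\]
The claim follows because $\nabla b_t=\frac12I_d+\nabla^2\log p_\tau$.

\smallskip
\noindent\textbf{Proof of (b).}
In terms of $\ell=\log p_\tau$, the Fokker--Planck equation $\partial_\tau p=\frac12\operatorname{div}(xp)+\frac12\Delta p$ reads
\[
\partial_\tau\ell=\tfrac d2+\tfrac12\Delta\ell+\tfrac12\nrm{\tfrac12x+\nabla\ell}^2-\tfrac18\nrm x^2 .
\]
Taking the gradient, and using the symmetry of $\nabla b$, gives $-\partial_tb=\frac12\Delta b+(\nabla b)b-\frac14x$.

\smallskip
\noindent\textbf{Proof of (c).}
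Let $S=\nabla\log p_\tau(Z_t)$. By (a), $p_\tau$ has Gaussian tails and its score grows at most linearly. Integration by parts gives
\[
\E S=0,\qquad \E\langle Z_t,S\rangle=-d,\qquad \E\nrm S^2=-\E\,\Delta\log p_\tau(Z_t)\leqslant dL .
\]
Thus $\E b_t(Z_t)=\frac12e^{-\tau/2}\E X_0$, which has norm at most $R/2$. By~\eqref{eq:cov}, $\two{Z_t-\E Z_t}^2\leqslant d/m\leqslant2d$. Consequently
\[
\two{b_t(Z_t)-\E b_t(Z_t)}^2\leqslant\tfrac d2-d+dL=d\Lambda ,
\]
which finishes the proof. \qed

\section{Proof of Section~\ref{sec:examples}}

In the setting of Proposition~\ref{prop:ex}, $b_t(x)=-\frac12x+ae^{-(T-t)/2}$ and $J_n=-\frac12$. When $a=0$, we also have $M_n=0$.

\smallskip
\noindent\textbf{Proof of Claim (1).}
Here $\Phi_2=4(e^{-h/2}+\frac h2-1)$, so~\eqref{eq:key} gives $\E\vartheta_{n+1}=e^{-h/2}\E\vartheta_n+hae^{-(T-nh)/2}$. Summing the geometric series,
\[
\E\vartheta_N=a(1-e^{-T})\frac{h/2}{\sinh(h/2)},\qquad\text{so}\qquad
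\wass_2(\law(\vartheta_N),p_0)\geqslant|a|\Big(1-\frac{h/2}{\sinh(h/2)}\Big).
\]
Take $a=e^T$ and let $N\to\infty$. The distance diverges while $\mathscr B'$ stays bounded.

\smallskip
\noindent\textbf{Proof of Claim (2).}
The update is $\vartheta_{n+1}=-2\vartheta_n+W_{(n+1)h}-W_{nh}$. Its variance diverges as $N\to\infty$, while $\mathscr B'$ stays bounded.

\smallskip
\noindent\textbf{Proof of Claim (3).}
Use $\hat J_n=J_n$ for $n<N-1$, so that $\vartheta_{N-1}$ is a nondegenerate Gaussian. For large $k$, choose an interval that contains $\vartheta_{N-1}$ with probability $\pi_k=(\eL)^2/(k+\frac12)^2$. Set $\hat J_{N-1}=k$ on this interval and $\hat J_{N-1}=-\frac12$ elsewhere. Then Assumption~\ref{a2} holds. The conditional variance of the last step gives
\[
\E\vartheta_N^2\geqslant\pi_k\,\frac{e^{2kh}-1}{2k}\longrightarrow\infty\qquad(k\to\infty).
\]
The distance to $p_0$ therefore diverges, while $\mathscr B'$ does not depend on $k$. \qed

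\end{document}
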